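\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\AS}{{\rm a.s.}}
\newcommand{\Exp}{{\rm E}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\He}{{\rm He}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\done}{\hfill$\Box$\medskip}

\title{Strong approximations for long memory counting processes
without the Bahadur--Kiefer term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
Consider the partial sums of a function of Hermite rank one of a Gaussian
moving average with covariances of order $k^{-\alpha}$, $0<\alpha<1$. The
summands have a positive mean and $p\ge2$ finite moments, and the weights
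differ from a pure power by a summable sequence. Cs\'aki, Cs\"org\H o and
Kulik approximated the associated counting process by a fractional Brownian
motion, with an error that contains the Bahadur--Kiefer term
$T^{(1-\alpha/2)^2}$. We construct another fractional Brownian motion, for
which the almost sure error is $o(T^{\max(\theta,1/p)+\delta})$ for all
$\delta>0$. Here $\theta=(1-\alpha)/(1+\alpha)$ if $\alpha\le1/2$, and
$\theta=1/(4-2\alpha)$ otherwise. When $p>1/\theta$, no construction gives a
smaller exponent, provided in the case $\alpha>1/2$ that a certain constant
determined by the weights is nonzero. We obtain corresponding results for the
Vervaat process. The main step is to show that, for the first passage process
of a fractional Brownian motion with positive drift and index $H>1/2$, the
best exponent is $(2H-1)/(3-2H)$.
\end{quotation}

\section{Introduction}

Fix $0<\alpha<1$, and put $H=1-\alpha/2$ and $d=H-1/2$. From independent
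standard normal random variables $\xi_k$, $-\infty<k<\infty$, form the moving
average
\begin{equation}\label{linear}
\eta_j=\sum_{k=0}^\infty\psi_k\xi_{j-k},\qquad
\psi_k\sim k^{d-1}=k^{-(1+\alpha)/2},
\end{equation}
and let $\sigma^2=\sum\psi_k^2$, $\tilde\eta_j=\eta_j/\sigma$. The
correlations $\rho_k=\Exp\tilde\eta_0\tilde\eta_k$ are of order
$k^{-\alpha}$. We study $Y_j=G(\tilde\eta_j)$, where $G$ is square integrable
for the normal law and has the Hermite expansion
$$
G=\mu+\sum_{q\ge1}\frac{J_q}{q!}\He_q,\qquad J_1\ne0 .
$$
For $\mu>0$, the partial sum, counting, Bahadur--Kiefer and (unnormalized)
Vervaat processes are
$$
S(t)=\sum_{j=1}^{[t]}Y_j,\qquad N(t)=\inf\{s\ge1:S(s)>t\},
$$
$$
Q(t)=S(t)+\mu N(\mu t)-2\mu t,\qquad Z(t)=\mu\int_0^tQ(s)\,ds .
$$
By an fBm we always mean a continuous centered Gaussian process with
covariance $(|s|^{2H}+|t|^{2H}-|s-t|^{2H})/2$. We also need the constants
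\begin{equation}\label{const}
\kappa^2=\frac{\int_0^\infty x^{d-1}(1+x)^{d-1}dx}{H(2H-1)},\qquad
c=\frac{J_1\kappa}{\sigma\mu},\qquad g_\alpha=\max(1-\alpha,1/2).
\end{equation}

\subsection{The Bahadur--Kiefer term}

For independent identically distributed summands with four moments,
Horv\'ath \cite{Hor} approximated the counting process by the Wiener process
that approximates the sums. The error is then of order $T^{1/4}$, up to
logarithms. Cs\"org\H o, Horv\'ath and Steinebach \cite{CHS} showed that a
{\it different} Wiener process does much better: it attains the rates that
Koml\'os, Major and Tusn\'ady \cite{KMT} obtained for sums. In that setting
one can use the fact that the first passage process of a Wiener process with
drift has independent increments.

For the model (\ref{linear}), Cs\'aki, Cs\"org\H o and Kulik
\cite[Theorems 2.1--2.3]{CCK} approximate $S(t)-\mu t$,
$\mu N(\mu t)-\mu t$ and, if $Y_0\ge0$, $Z(t)$ by $\mu cB(t)$, $-\mu cB(t)$
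and $(\mu cB(t))^2/2$, with one fBm $B$ (see Remark \ref{weights} about the
hypothesis on the weights). Their almost sure errors on $[0,T]$ are
$o(T^{e+\delta})$, where the exponent $e$ is, respectively,
\begin{equation}\label{old}
g_\alpha,\qquad\max(g_\alpha,H^2),\qquad H+\max(g_\alpha,H^2).
\end{equation}
Cs\'aki and Cs\"org\H o \cite[Theorem 3.3]{CC} went on to show that
$T^{-H^2}Q(T)$ has a nondegenerate limit law when $\alpha<2-\sqrt2$. Hence
the exponent $H^2$ is unavoidable in that range if the same fBm is to serve
for $S$ and for $N$. We know of no published improvement of (\ref{old}) for
the counting process.

\subsection{A second fractional Brownian motion}

We take from \cite{CHS} the idea of giving the counting process a Gaussian
process of its own. Independent increments are no longer available, and our
construction has two other ingredients.

First, we generate an fBm from a white noise indexed by time and scale, and
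we apply a separate random time change at each scale. The outcome is again an
exact fBm, and it follows the centered first passage process with error
exponent $2H-1<H^2$. Second, the large scales of the remaining error form an
adapted drift of finite energy. A change of measure and a further coupling
remove them, and the exponent drops to $(2H-1)/(3-2H)$. The second step also
applies to the partial sums. For the lower bounds, we exhibit quadratic and
cubic statistics that distinguish the counting process from every process
which is too close to an fBm.

Section 2 contains the theorems and their consequences. The constructions
occupy Sections 3.1--3.3, and the lower bounds are proved in Section 3.4.

\section{Results}

\subsection{Statements of results}

Put
$$
\theta_0=\frac{2H-1}{3-2H}=\frac{1-\alpha}{1+\alpha},\qquad
\theta=\frac{g_\alpha}{1+2H-2g_\alpha}=
\begin{cases}\theta_0,&\alpha\le1/2,\\ 1/(4-2\alpha),&\alpha>1/2.\end{cases}
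$$
We say that the exponent $e$ of an approximation {\it cannot be lowered} if,
for each $\delta>0$, the probability that the maximal error on $[0,T]$ is at
most $T^{e-\delta}$ tends to zero, uniformly over all joint laws of the
process in question and the approximating fBm. In that case, for every
construction, the error is $O(T^{e-\delta})$ with probability zero.

The first theorem is about inversion alone, and does not involve
(\ref{linear}).

\begin{thm}\label{T1}
Let $1/2<H<1$, $0\le b<1$, and let $c\ne0$ be any constant. Suppose that a
c\`adl\`ag process $X$ and an fBm $B$ satisfy
$$
\sup_{0\le s\le T}|X(s)-s-cB(s)|=o_{\AS}(T^{b+\delta})
\quad\mbox{for all }\delta>0,
$$
and put $\tau(t)=\inf\{s\ge0:X(s)>t\}$.

{\rm(a)} On an extension of the probability space there is an fBm $B'$ with
$$
\sup_{0\le t\le T}|\tau(t)-t+cB'(t)|=o_{\AS}(T^{\max(b,\theta_0)+\delta})
\quad\mbox{for all }\delta>0 .
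$$

{\rm(b)} If $b<\theta_0$, in particular if $X(s)=s+cB(s)$, the exponent
$\theta_0$ cannot be lowered.
\end{thm}

For the subordinated sequence we assume (\ref{linear}), $J_1\neq0$, and
\begin{itemize}
\item[(i)] $\mu>0$;
\item[(ii)] $\Exp|Y_0|^p<\infty$ for some $p\ge2$;
\item[(iii)] $\sum_{k\ge1}|\psi_k-k^{d-1}|<\infty$.
\end{itemize}
Under (iii) the limit
$\zeta=\lim_{n\to\infty}(\sum_{k=0}^{n-1}\psi_k-n^d/d)$ exists.

\begin{thm}\label{T2}
Assume {\rm(i)--(iii)}, and let $c$ be as in {\rm(\ref{const})}. The sequence
$\{Y_j\}$ can be realized together with two fBm's $B^N$ and $B^S$ so that,
for all $\delta>0$,
\begin{align}
\sup_{0\le t\le T}|\mu N(\mu t)-\mu t+\mu cB^N(t)|
&=o_{\AS}(T^{\max(\theta,1/p)+\delta}),\label{mainN}\\
\sup_{0\le t\le T}|S(t)-\mu t-\mu cB^S(t)|
&=o_{\AS}(T^{\max(\theta,1/p)+\delta}).\label{mainS}
\end{align}
\end{thm}

\begin{thm}\label{T3}
Under {\rm(i)--(iii)}, with $B^S$ as in {\rm(\ref{mainS})} and for all
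$\delta>0$,
\begin{equation}\label{mainZ}
\sup_{0\le t\le T}\Big|Z(t)-\frac12(\mu cB^S(t))^2\Big|
=o_{\AS}(T^{H+\max(H^2,\theta,1/p)+\delta}).
\end{equation}
\end{thm}

\begin{thm}\label{T4}
Assume {\rm(i)--(iii)} with $p>1/\theta$. The exponent cannot be lowered
\begin{itemize}
\item[{\rm(a)}] in {\rm(\ref{mainN})}, if $\alpha\le1/2$, or if $\alpha>1/2$
and $\zeta\ne0$;
\item[{\rm(b)}] in {\rm(\ref{mainS})}, if $\alpha\le1/2$ and $J_2\ne0$, or if
$\alpha>1/2$ and $\zeta\ne0$;
\item[{\rm(c)}] in {\rm(\ref{mainZ})}, if $\alpha\le2-2^{1/3}$, or if
$\zeta\ne0$.
\end{itemize}
\end{thm}

\subsection{Consequences of Theorems \ref{T1}--\ref{T4}}

If $p>2$, the exponents in (\ref{mainN}) and (\ref{mainS}) are smaller than
those in (\ref{old}) for every $\alpha$. For example, when $\alpha=1/2$ and
$p\ge3$, the exponent for the counting process falls from $9/16$ to $1/3$.
Theorem \ref{T3} does not require $Y_0\ge0$, and it lowers the third exponent
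in (\ref{old}) when $p>2$ and $\alpha>2-\sqrt2$. With second moments only, we
have the following.

\begin{cor}
Under {\rm(i)--(iii)} with $p=2$, relation {\rm(\ref{mainN})} holds with the
exponent $\max(\theta_0,1/2)$. This is smaller than $\max(g_\alpha,H^2)$
whenever $\alpha<2-\sqrt2$. If $\alpha<1/3$, it cannot be lowered for any
admissible $G$ and $\{\psi_k\}$.
\end{cor}

Theorem \ref{T1} with $b=0$ shows that, under long memory, a counting process
can be harder to approximate than its partial sums by a power of $T$. This
contrasts with \cite{CHS}.

\begin{cor}
Let $Y_j=\mu+B(j)-B(j-1)$, where $\mu>0$ and $B$ is an fBm with $1/2<H<1$.
Then $S(t)-\mu t$ is approximated by an fBm with exponent $0$, whereas the
best exponent for $\mu N(\mu t)-\mu t$ is $\theta_0$.
\end{cor}

\begin{rem}{\rm
The term $1/p$ cannot be removed from Theorem \ref{T2}. The function
$G(x)=1\{x>0\}e^{x^2/(2p)}/(1+x^2)$ satisfies (i), (ii) and $J_1>0$. Since
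$\max_{j\le n}\tilde\eta_j/(2\log n)^{1/2}\to1$ in probability \cite{Ber}, we
have $\max_{j\le n}Y_j=n^{1/p+o_P(1)}$. So $S$ has a jump of this size, and
$N$ is constant on an interval of this length. The oscillation of an fBm over
such an interval is of smaller order.}
\end{rem}

\begin{rem}\label{weights}{\rm
Only $\psi_k\sim k^{d-1}$ is stated as a hypothesis in \cite{CCK}. Some rate
in this relation, such as (iii), is needed both there and here. Take
$G(x)=1+x$, $\psi_0=0$ and $\psi_k=k^{d-1}(1+1/\log(k+1))$. For large $\ell$,
the variance of $\eta_1+\dots+\eta_\ell$ is at least
$\kappa^2\ell^{2H}(1+C^{-1}/\log\ell)$. The mean square of $T^\delta$
consecutive block sums of length $\ell=T^{1-\delta}$ estimates this variance
with a polynomially small relative error. The same is true for an fBm. Hence
$S(t)-\mu t$ cannot be approximated by $\mu cB(t)$ with any exponent below
$H$.

Theorem \ref{T1} is not affected by this. Whenever the sums can be
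approximated with exponent $g_\alpha$, so can the counting process, because
$\theta_0<g_\alpha$.}
\end{rem}

\begin{rem}{\rm
Theorem \ref{T4} does not determine the best exponents for $S$ and $N$ when
$\alpha>1/2$ and $\zeta=0$. We do not treat logarithmic factors or higher
Hermite ranks.}
\end{rem}

\section{Proofs}

We write $A\prec A'$, or $A=O_\prec(A')$, if for each $\delta>0$, almost
surely, $|A|\le T^\delta A'$ for all large $T$, uniformly in the indicated
variables. For instance, Gaussian tail bounds give
$B(s')-B(s)\prec(1+|s'-s|)^H$ for $s,s'\in[0,T]$. The constant $C$ may change
from line to line. Two couplings that have a process in common are joined by
means of regular conditional distributions.

\subsection{Preliminary results and proof of Theorem \ref{T1}(a)}

\begin{lem}\label{elem}
Let $X(s)=s+V(s)$ be c\`adl\`ag, with $V(s')-V(s)\prec|s'-s|^H+T^b$ on
$[0,T]$, $0\le b<1$. Put $X^*(s)=\sup_{0\le u\le s}X(u)$, and let $\tau$ be
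as in Theorem {\rm\ref{T1}}. Then $\tau(T)/T\to1$ a.s., and for
$s,s',t\in[0,T]$,
$$
X^*(s)-X(s)\prec T^b,\quad s'-s\prec|X(s')-X(s)|+T^b,\quad
X(\tau(t))-t\prec T^b .
$$
\end{lem}
\pf The limit follows from $X(s)/s\to1$. The first two bounds follow from
$T^\delta h^H\le h/2+CT^{\delta/(1-H)}$. For the third, note that
$X(s)\le t\le X(\tau(t))$ for $s<\tau(t)$.\done

Let $W$ be a Gaussian white noise on $\R\times(0,\infty)$. We call the first
coordinate time and the second, $L$, scale. Let $(\cF_r)_{r\in\R}$ be the
augmented filtration generated by $W$ in time. Fix a smooth $K\ge0$, not
identically zero, with support in $[1,2]$, and put
$$
k_t(v,L)=L^{H-1}\{K((t-v)/L)-K(-v/L)\},\qquad B(t)=W(k_t).
$$
By scaling, $\|k_t-k_s\|_2^2$ is a finite multiple of $|t-s|^{2H}$. We
normalize $K$ so that $B$ is a two-sided fBm. Its increments up to time $r$
are $\cF_r$-measurable.

A {\it clock} is a continuous nondecreasing adapted process $M$ such that
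$M(r)=r$ for $r\le0$ and
\begin{equation}\label{clock}
M(r')-M(r)-(r'-r)\prec(1+|r'-r|)^H,\qquad r,r'\le T.
\end{equation}
The time change used at scale $L$ is
$$
\varphi_L(r)=\frac L2+\frac1L\int_{r-L}^rM(u)\,du .
$$
This is a nondecreasing $C^1$ map of $\R$ onto $\R$, and $\varphi_L(r)=r$ for
$r\le0$. By (\ref{clock}), for $r\le T$ and $L>0$,
\begin{equation}\label{phi}
\varphi_L(r)-M(r)\prec(1+L)^H,\qquad\varphi_L'(r)-1\prec(1+L)^H/L .
\end{equation}
For deterministic square integrable $f$, define the It\^o integral
$$
\tilde W(f)=\iint f(\varphi_L(r),L)\sqrt{\varphi_L'(r)}\,W(dr,dL),
$$
and let $\tilde B(t)=\tilde W(k_t)$. The next lemma is a version of Knight's
theorem \cite{Kni}.

\begin{lem}\label{knight}
$\tilde W$ is a white noise. Hence the continuous version of $\tilde B$ is an
fBm.
\end{lem}
\pf The substitution $v=\varphi_L(r)$ shows that $\tilde W(f)$ is the
terminal value of a continuous martingale $I$ whose total quadratic variation
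is the constant $\|f\|_2^2$. The martingale $\exp(iI+\langle I\rangle/2)$ is
bounded, so $\Exp e^{i\tilde W(f)}=e^{-\|f\|_2^2/2}$. Since $\tilde W$ is
linear, the lemma follows.\done

\begin{lem}\label{compare}
For every clock $M$ and $s,s'\in[0,T]$,
$$
\tilde B(M(s'))-\tilde B(M(s))-(B(s')-B(s))\prec(1+|s'-s|)^{2H-1}.
$$
\end{lem}
\pf For $\lambda=1,2,4,\dots$, let $B_\lambda(t)$ be the $W$-integral of
$L^{H-1}K((t-v)/L)$ over $\lambda\le L<2\lambda$, and let $B_<(t)$ be its
integral over $L<1$. The increments of these stationary Gaussian processes
add up to those of $B$. The process $B_<$ is continuous, and $B_\lambda$ is
smooth and distributed as $\lambda^HB_1(\cdot/\lambda)$. Gaussian tail bounds
for suprema over unit intervals therefore give, for $|t|\le2T$, all $\lambda$
and $k=0,1,2$,
\begin{equation}\label{gauss}
B_<(t)\prec1,\qquad B_\lambda^{(k)}(t)\prec\lambda^{H-k}\log(2\lambda).
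\end{equation}
By Lemma \ref{knight}, the analogous processes $\tilde B_<$ and
$\tilde B_\lambda$ satisfy the same bounds. We claim that, for $s\in[0,T]$,
all $\lambda$ and $k=0,1$,
\begin{equation}\label{scale}
\tilde B_\lambda^{(k)}(M(s))-B_\lambda^{(k)}(s)
\prec\lambda^{2H-1-k}\log(2\lambda).
\end{equation}

If $\lambda\ge2T$, then $\tilde B_\lambda=B_\lambda$ on $[0,2T]$, since only
negative times contribute. In this case (\ref{scale}) follows from
(\ref{gauss}) and $M(s)-s\prec T^H$. Fix $\delta>0$. For $\lambda<T^\delta$,
(\ref{gauss}) gives (\ref{scale}) up to a factor $T^\delta$.

Now let $T^\delta\le\lambda<2T$, and put $\delta'=\delta(1-H)/2$. For fixed
integers $s\in[0,T]$ and $t\in[0,2T]$, the difference
$I=\tilde B_\lambda^{(k)}(t)-B_\lambda^{(k)}(s)$ is the It\^o integral over
$\lambda\le L<2\lambda$ of
\begin{equation}\label{integrand}
L^{H-1-k}\Big\{K^{(k)}\Big(\frac{t-\varphi_L(r)}L\Big)\sqrt{\varphi_L'(r)}
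-K^{(k)}\Big(\frac{s-r}L\Big)\Big\}.
\end{equation}
Let $\Omega_{s,t}$ be the event that $|t-M(s)|\le1$ and that (\ref{clock})
holds with the factor $T^{\delta'}$. On this event, for $s-3L\le r\le s$,
$$
\Big|\frac{t-\varphi_L(r)}L-\frac{s-r}L\Big|+|\varphi_L'(r)-1|
\le CT^{\delta'}L^{H-1}=o(1).
$$
As $\varphi_L$ is monotone, (\ref{integrand}) then vanishes for all other
$r$. So the quadratic variation of $I$ is at most
$CT^{2\delta'}\lambda^{2(2H-1-k)}$ on $\Omega_{s,t}$. The exponential
inequality for continuous martingales yields
$$
P\big(|I|>T^{2\delta'}\lambda^{2H-1-k},\ \Omega_{s,t}\big)
\le2\exp(-T^{2\delta'}/C).
$$
This is summable over $s,t,\lambda$ and integer $T$, so we may take
$t=[M(s)]$. By (\ref{gauss}), rounding $s$ and $M(s)$ costs
$O_\prec(\lambda^{H-1-k})$. This proves (\ref{scale}).

Let $s<s'$ and $h=1+s'-s$. By (\ref{gauss}) and (\ref{scale}), the scales
$L<1$ and $\lambda\le h$ contribute $O_\prec(h^{2H-1})$ to the expression in
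the lemma. The contribution of a scale $\lambda>h$ equals
\begin{align*}
&\tilde B_\lambda(M(s'))-\tilde B_\lambda(M(s)+s'-s)
+\int_s^{s'}\{\tilde B_\lambda'(M(s)+u-s)-\tilde B_\lambda'(M(u))\}\,du\\
&\qquad+\int_s^{s'}\{\tilde B_\lambda'(M(u))-B_\lambda'(u)\}\,du\\
&\quad\prec(h^H\lambda^{H-1}+h^{1+H}\lambda^{H-2}+h\lambda^{2H-2})
\log(2\lambda).
\end{align*}
The sum of these bounds over dyadic $\lambda>h$ is $O_\prec(h^{2H-1})$.\done

\begin{lem}\label{exact}
If the law of a continuous process $\hat B$ on $[0,\infty)$ is absolutely
continuous with respect to the law of fBm, then $\hat B$ can be coupled with
an fBm $B'$ so that, almost surely, $\hat B(t)=B'(t)$ for all large $t$.
\end{lem}
\pf An fBm on $[0,\infty)$ can be realized as a process adapted to a Wiener
process started at time $0$ (see \cite{NVV}). By Blumenthal's law its germ
$\sigma$-field at $0$ is trivial. Since $t^{2H}B(1/t)$ is also an fBm, the
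tail $\sigma$-field $\bigcap_n\sigma(B(t),t\ge n)$ is trivial. By absolute
continuity the two laws agree on it.

Goldstein's theorem (\cite{Gol}; see also \cite[Chapter 4]{Tho}) states that
two random sequences in a Polish space whose laws agree on the tail
$\sigma$-field can be coupled so as to coincide from a finite random index
on. Apply it to the restrictions of the paths to the intervals $[n,n+1]$.\done

The next lemma absorbs the large scales of an adapted error into the noise.
Girsanov shifts are a familiar tool in coupling; for fBm see Hairer
\cite{Hai}, and see Han and Schied \cite{HS} for absolute continuity under
adapted drifts. The decomposition into scales below is a one-sided form of
Calder\'on's reproducing formula.

\begin{lem}\label{absorb}
Let $M$ be a clock, and let $F$ be a c\`adl\`ag process on $[0,\infty)$ such
that $F(t)1\{M(r)>t\}$ is $\cF_r$-measurable for all $r,t$. Suppose that, for
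some $0<g<H$ and $b\ge0$, the process $\cE=F-\tilde B$ satisfies
\begin{equation}\label{incE}
\cE(t')-\cE(t)\prec|t'-t|^g+T^b,\qquad t,t'\in[0,T].
\end{equation}
Then $F$ can be coupled with an fBm $B'$ so that, on $[0,T]$,
$$
F-B'\prec T^b+T^{g/(1+2H-2g)}.
$$
\end{lem}
\pf Put $\cE(t)=0$ for $t<0$; then (\ref{incE}) holds for all $t,t'\le T$.
Choose $T_k\uparrow\infty$ so that (\ref{incE}) holds with the factor
$T^{1/k}$ for all $T\ge T_k$, with probability at least $1-2^{-k}$. By the
Borel--Cantelli lemma, (\ref{incE}) holds for all $T\ge1$ with a factor
$C\omega(T)$. Here $C$ is random and finite, and $\omega(T)=T^{o(1)}\ge1$ is
deterministic and nondecreasing. Put
$$
a=\max\{b/g,\,1/(1+2H-2g)\},\qquad
\ell(v)=v^a\,\omega(v)^2(1+\log v)^2,\quad v\ge1.
$$

{\it Step 1: decomposition.} With $C_K=\int(K*K)(y)\,dy/y$, define
\begin{align*}
\cE_L(t)&=C_K^{-1}\int\cE(t-y)(K*K)(y/L)\,\frac{dy}y,\\
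u(v,L)&=C_K^{-1}L^{-H-1}\int\cE(v-Lx)K'(x)\,dx .
\end{align*}
Thus $\cE_L(t)$ is an average of $\cE$ over $[t-4L,t-2L]$, and it vanishes
for large $L$. Also $u(v,L)=0$ for $v\le L$. Since $(K*K)'=K*K'$, we have
$-\partial_L\cE_L(t)=\int k_t(v,L)u(v,L)\,dv$. Hence
\begin{equation}\label{cald}
\cE_\ell(t)=\int_\ell^\infty\!\!\int k_t(v,L)u(v,L)\,dv\,dL .
\end{equation}
Since $\int K'=0$ and $v^b\le\ell(v)^g$,
\begin{equation}\label{ubound}
|u(v,L)|\le C\omega(v)L^{g-H-1},\qquad v\ge1,\ L\ge\ell(v).
\end{equation}

{\it Step 2: an adapted drift.} Let $M_-(r)=\inf_{L>0}(\varphi_L(r)+L)$. This
process is adapted, $M_-\le M$, and $M-M_-\prec1$ on $(-\infty,T]$ by
(\ref{phi}). For $t\ge0$, on the event $\{M_-(r)>t\}$, the integrand defining
$\tilde B(t)$ vanishes after time $r$. Therefore $\cE(t)1\{t<M_-(r)\}$ is
$\cF_r$-measurable, and it is right continuous in $t$. Now $u(v,L)$ involves
$\cE$ only up to time $v-L$. So, with $v=\varphi_L(r)$, the process
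$$
U(r,L)=\sqrt{\varphi_L'(r)}\,u(v,L)\,1\{v\ge1,\ L\ge\ell(v)\}\,
1\{v-L<M_-(r)\}
$$
is measurable and adapted. We use a predictable version of it. By
(\ref{ubound}), almost surely,
$$
\iint U^2\,dr\,dL\le C\int_1^\infty\omega(v)^2\ell(v)^{-(1+2H-2g)}dv
\le C\int_1^\infty\frac{dv}{v(1+\log v)^2}<\infty .
$$
Define the continuous process
$$
h(t)=\iint k_t(\varphi_L(r),L)\sqrt{\varphi_L'(r)}\,U(r,L)\,dr\,dL .
$$
Let $U_n$ be $U$, switched off at the time when its accumulated squared norm
reaches $n$, and let $h_n$ correspond to $U_n$. By Girsanov's theorem,
$W+U_n\,dr\,dL$ is an $(\cF_r)$-white noise under a probability $P_n$
equivalent to $P$. The proof of Lemma \ref{knight} shows that $\tilde B+h_n$
is an fBm under $P_n$. Since $P(h_n=h)\to1$, the law of $\tilde B+h$ under
$P$ is absolutely continuous with respect to the law of fBm.

{\it Step 3: the remaining error.} Let $t\in[0,T]$, with $T$ large. Only
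$L\le v=\varphi_L(r)\le T$ contributes to $h(t)$. Then $r\le3T$, because
$\varphi_L(3T)\ge M(2T)>T$. If in addition $L\ge\ell(T)$, the first indicator
in $U$ equals one. So does the second, since
$\varphi_L(r)-M_-(r)\prec L^H$ and $L\ge T^a$. By (\ref{cald}), the scales
$L\ge\ell(T)$ contribute exactly $\cE_{\ell(T)}(t)$ to $h(t)$. By
(\ref{ubound}), the smaller scales contribute $O_\prec(\ell(T)^g)$. By
(\ref{incE}), also $\cE(t)-\cE_{\ell(T)}(t)\prec\ell(T)^g$. Thus
$$
F-(\tilde B+h)=\cE-h\prec T^{ag}\quad\mbox{on }[0,T].
$$
It remains to apply Lemma \ref{exact} to $\tilde B+h$.\done

\noindent{\bf Proof of Theorem \ref{T1}(a).}
Let $X_B(s)=s+cB(s)$, and let $\tau_B$ be its first passage process. Realize
$B$ as above, and take $M=X_B^*$ on $[0,\infty)$. By Lemma \ref{elem}, $M$ is
a clock, and $\tau_B(t')-\tau_B(t)\prec1+|t'-t|$. By continuity,
$M(\tau_B(t))=X_B(\tau_B(t))=t$. The process
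$$
F(t)=(t-\tau_B(t))/c=B(\tau_B(t))
$$
has the measurability required in Lemma \ref{absorb}, since $M(r)>t$ implies
$\tau_B(t)\le r$. Lemma \ref{compare}, at $s=\tau_B(t)$ and $s'=\tau_B(t')$,
gives (\ref{incE}) with $g=2H-1$ and $b=0$. So Lemma \ref{absorb} provides an
fBm $B'$ with $\tau_B(t)-t+cB'(t)\prec T^{\theta_0}$.

For general $X$, Lemma \ref{elem} and the hypothesis give
$X_B(\tau(t))-t\prec T^b$. Applying Lemma \ref{elem} to $X_B$, we obtain
$\tau(t)-\tau_B(t)\prec T^b$.\done

\subsection{Proof of Theorem \ref{T2}}\label{sums}

Start with the two-sided fBm $B(t)=W(k_t)$. It has the Mandelbrot--Van Ness
representation
$$
\kappa B(t)=\frac1d\int\{(t-y)_+^d-(-y)_+^d\}\,dw(y),
$$
where $w$ is a two-sided Wiener process whose increments up to any time are
measurable functions of the increments of $B$ up to that time \cite{PT}. Use
$\xi_j=w(j)-w(j-1)$ in (\ref{linear}). Then $Y_j$ is $\cF_j$-measurable.
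Write
$$
X=S/\mu,\quad V(s)=X(s)-s,\quad\tau(t)=N(\mu t),\quad D(t)=t-\tau(t),
$$
and let $R(x)=G(x)-\mu-J_1x$. Then $V=c(B+\Gamma)$ with
$\Gamma=\Gamma_0+\Gamma_1+\Gamma_2$, where
$\Gamma_0(s)=B([s])-B(s)+([s]-s)/c\prec1$,
$$
\Gamma_1(s)=\frac1\kappa\sum_{j=1}^{[s]}\int e(j-y)\,dw(y),\qquad
\Gamma_2(s)=\frac1{c\mu}\sum_{j=1}^{[s]}R(\tilde\eta_j).
$$
Here $e(x)=\psi_{[x]}-(x^d-(x-1)_+^d)/d$ for $x\ge0$, and $e(x)=0$ for $x<0$.
By (iii) and telescoping,
\begin{equation}\label{e}
\sum_{k\ge0}\sup_{0\le x<1}|e(k+x)|<\infty,\qquad
\sum_{k\ge0}e(k+x)=\zeta\quad(0\le x<1).
\end{equation}
Since $R$ has Hermite rank at least two,
\begin{equation}\label{varR}
|\Exp R(\tilde\eta_0)R(\tilde\eta_k)|\le C\rho_k^2,\qquad
h\sum_{0\le k\le h}\rho_k^2\le Ch^{2g_\alpha}\log(2h)\quad(h\ge1).
\end{equation}

\begin{lem}\label{Gamma}
$\Gamma(s')-\Gamma(s)\prec|s'-s|^{g_\alpha}+T^{1/p}$ for $s,s'\in[0,T]$.
\end{lem}
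\pf It suffices to consider dyadic $T$ and integers $s,s'$; let
$h=|s'-s|\ge1$. By (\ref{e}), the increment of $\Gamma_1$ is normal with
variance $O(h)$, and a union bound disposes of it.

Fix $\delta>0$ and an integer $q_0\ge4/(\alpha\delta)$, $q_0\ge2$. Write
$R=R_{\rm lo}+R_{\rm hi}$, where the polynomial $R_{\rm lo}$ consists of the
Hermite terms of order less than $q_0$. The bound (\ref{varR}) also holds for
$R_{\rm lo}$. By hypercontractivity \cite[Chapter 5]{Jan}, a sum of $h$
consecutive terms $R_{\rm lo}(\tilde\eta_j)$ has $L^q$ norm at most
$C_qh^{g_\alpha}\log(2h)$ for every $q$. A union bound disposes of these sums
as well.

Put $m=\lceil T^\delta\rceil$ and $y=T^{1/p+\delta}$. Let
$f=R_{\rm hi}1\{|R_{\rm hi}|\le y\}$ and $\bar f=R_{\rm hi}-f$. Denote by
$\Exp_j$ the conditional expectation given $\xi_i$, $i\le j-m$. On functions
of $\tilde\eta_j$ it acts as the Mehler operator with parameter $\rho$, where
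$\rho^2=\sigma^{-2}\sum_{k\ge m}\psi_k^2=O(m^{-\alpha})$. Omitting the
argument $\tilde\eta_j$, we have
$$
R_{\rm hi}=(f-\Exp_jf)+\bar f+\Exp_jR_{\rm hi}-\Exp_j\bar f .
$$
The probability that $\bar f(\tilde\eta_j)\ne0$ for some $1\le j\le T$ is
$O(T^{-p\delta})$, and
$$
\Exp\sum_{j=1}^T\big(|\Exp_jR_{\rm hi}|+|\Exp_j\bar f|\big)
\le CT(\rho^{q_0}+y^{1-p})\le CT^{1/p}.
$$
So, almost surely, the last three terms contribute at most $T^{1/p+\delta}$
for large $T$.

Along each residue class modulo $m$, the terms $f-\Exp_jf$ are martingale
differences bounded by $2y$. Since $\rho^2\log y\to0$, hypercontractivity
gives
$$
\|\Exp_jf^2\|_q\le\|f^2\|_{1+(q-1)\rho^2}\le C_q .
$$
Burkholder's inequality \cite[Theorem 21.1]{Bur} bounds the $L^{2q}$ norm of
a martingale by $C_q$ times the sum of the $L^{2q}$ norms of its conditional
square function and its largest difference. Hence a sum of $h$ consecutive
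terms $f-\Exp_jf$ has $L^{2q}$ norm at most $C_qm(h^{1/2}+y)$. A union bound
with large $q$ completes the proof, since $\delta$ is arbitrary.\done

Apply Lemma \ref{absorb} with $M(r)=r$, so that $\tilde B=B$, and with
$F=V/c$, $g=g_\alpha$, $b=1/p$. This proves (\ref{mainS}). As
$\theta\ge\theta_0$, Theorem \ref{T1}(a) then yields (\ref{mainN}).\done

\subsection{Proof of Theorem \ref{T3}}

Since $\tau(u)$ is the Lebesgue measure of $\{s\ge0:X^*(s)\le u\}$, we have
$\int_0^t\tau(u)\,du=\int_0^{\tau(t)}(t-X^*(s))\,ds$. Together with
$Q=\mu(V-D)$, this gives the following form of the identity of \cite{CCRS}:
\begin{equation}\label{ident}
\frac{Z(t)}{\mu^2}=\frac{V(t)^2}2-\frac{(V(t)-D(t))^2}2
+\int_{\tau(t)}^t(V(s)-V(t))\,ds-\int_0^{\tau(t)}(X^*-X)\,ds .
\end{equation}
By Lemma \ref{Gamma}, $V(s')-V(s)\prec|s'-s|^H+T^{1/p}$. Lemma \ref{elem}
gives $D(t)=V(\tau(t))+O_\prec(T^{1/p})\prec T^H$, and so
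\begin{equation}\label{Q}
V(t)-D(t)\prec T^{H^2}+T^{1/p},\qquad 0\le t\le T.
\end{equation}
Thus the second and third terms on the right of (\ref{ident}) are
$O_\prec(T^{H+H^2}+T^{H+1/p})$.

For the last term, split $G-\mu$ into its Hermite terms of order below $q_0$
and the rest, where $q_0\alpha>1$. Sums of $n$ consecutive terms of the first
kind are $O(n^H)$ in every $L^q$. Those of the second kind are $O(n^{1/2})$
in $L^2$. Fix an integer $k\in[0,T]$. Let $\mu A_n$ and $\mu A_n'$ be the
largest absolute sums of the two kinds that end at $k$ and have at most $n$
terms. By dyadic chaining they obey the same norm bounds, up to a factor
$\log(2n)$. Summing over dyadic $n\le2T$,
$$
X^*(k)-X(k)\le\sum_n(A_n+A_n'-n/2)_+
\le\sum_n\Big(\frac{A_n^q}{(n/4)^{q-1}}+\frac{(A_n')^2}{n/4}\Big).
$$
If $q(1-H)>1$, the expectation of this is $O(\log^3T)$. Markov's inequality
along dyadic $T$ gives $\int_0^T(X^*-X)\,ds\prec T$. We conclude that
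\begin{equation}\label{ZV}
Z(t)/\mu^2-V(t)^2/2\prec T^{H+H^2}+T^{H+1/p}+T,\qquad0\le t\le T.
\end{equation}
Finally, $H+\theta\ge H+1/(4H)>1$, and (\ref{mainS}) gives
$V^2-(cB^S)^2\prec T^{H+\max(\theta,1/p)}$.\done

\subsection{Proofs of Theorems \ref{T1}(b) and \ref{T4}}

We treat two situations together. In both, $X(s)=s+V(s)$ with
$V=c(B+\Gamma)$, $D(t)=t-\tau(t)$, and
$$
\Gamma(s')-\Gamma(s)\prec|s'-s|^g+T^b,\qquad b<g/(1+2H-2g).
$$
For Theorem \ref{T1}(b), $g=2H-1$ and $\Gamma\prec T^b$. For Theorem
\ref{T4}, $g=g_\alpha$, $b=1/p$, and $B,\Gamma$ are those of Section
\ref{sums}. Fix any $a$ with $b/g<a<1/(1+2H-2g)$, and put
$$
\ell=T^a,\qquad\varepsilon=\ell^{H-1},\qquad
\varepsilon_*=\ell^{g-H}\ge\varepsilon .
$$
Each of $\varepsilon_*^2$, $T^b\ell^{-H}$, $T^{H-1}$ and $(\ell/T)^{1/2}$ is
smaller than $\varepsilon_*$ by a power of $T$.

Let $n\in\{2,3\}$. Take smooth real functions $\Phi_1,\dots,\Phi_n$ of
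compact support, and let $\Psi_i=\Phi_i'$. For a path $F$ define
$$
\Delta_iF(t)=-\ell^{-H}\int F(t+\ell x)\Psi_i'(x)\,dx,\qquad
\Lambda(F)=\frac1T\int_T^{2T}\prod_{i=1}^n\Delta_iF(t)\,dt .
$$
The number $m_0=\Exp\prod_i\Delta_iB(t)$ depends on neither $t$ nor $\ell$.

\begin{lem}\label{test}
For an fBm $B'$ we have $\Lambda(B')=m_0+o_P(\varepsilon_*)$. Suppose that
for every $a$ as above a process $F$ satisfies
\begin{equation}\label{shift}
\Lambda(F)=m_0+\varepsilon_*(m+o_P(1))\quad\mbox{with }m\ne0 .
\end{equation}
Then the exponent $g/(1+2H-2g)$ cannot be lowered in the approximation of $F$
by an fBm.
\end{lem}
\pf Since $\int\Psi_i=0$, the covariance of $\Delta_iB'(t)$ and
$\Delta_jB'(t+\ell x)$ is $O((1+|x|)^{2H-4})$, which is integrable. By Wick's
formula, $\Lambda(B')$ has variance $O(\ell/T)=o(\varepsilon_*^2)$.

With probability tending to one, $|\Delta_iB'|\le T^{\delta/4}$ on $[T,2T]$.
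If in addition $|F-B'|\le\ell^gT^{-\delta}$ on $[0,3T]$, then
$|\Lambda(F)-\Lambda(B')|\le C\varepsilon_*T^{-\delta/2}$. By (\ref{shift})
the latter event has probability tending to zero. The convergence is uniform
over couplings, because only the marginal laws were used. Now take $a$ close
to $1/(1+2H-2g)$.\done

To expand $\Lambda$, put $\Pi_i(s)=\prod_{j\ne i}\Delta_jB(s)$ and
\begin{align*}
\beta_s(x)&=\ell^{-H}\Big(B(s+\ell x)-\int_0^1B(s+\ell y)\,dy\Big),\\
A(s)&=(\beta_s(1)-\beta_s(0))\prod_i\Delta_iB(s)
-\frac12\sum_i\Pi_i(s)\int\Psi_i''\beta_s^2\,dx,\\
\Lambda'(\Gamma)&=\sum_i\frac1T\int_T^{2T}\Pi_i(s)\Delta_i\Gamma(s)\,ds .
\end{align*}
The process $x\mapsto A(\ell x)$ is stationary, ergodic and integrable, and
its law does not depend on $\ell$. Denote its mean by $m_A$.

\begin{lem}\label{expand}
We have
\begin{align*}
\Lambda(V/c)&=m_0+\Lambda'(\Gamma)+o_P(\varepsilon_*),\\
\Lambda(D/c)&=m_0+\Lambda'(\Gamma)+c\varepsilon m_A+o_P(\varepsilon_*).
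\end{align*}
\end{lem}
\pf The first relation follows from $\Delta_iB\prec1$,
$\Delta_i\Gamma\prec\varepsilon_*$ and Lemma \ref{test}.

For the second, note that the measure $d\tau$ is the image of Lebesgue
measure under $X^*$. Integrating by parts and using $\int\Psi_i=0$, we get
\begin{equation}\label{DD}
\Delta_iD(t)=-\ell^{-H}\int_0^\infty\Psi_i((X^*(u)-t)/\ell)\,du .
\end{equation}
For $T/2\le s\le3T$ let $\vartheta(s)=s+\int_0^1V(s+\ell y)\,dy$. Then
\begin{equation}\label{jac}
\vartheta(s)-s\prec T^H,\qquad
\vartheta'(s)=1+c\varepsilon(\beta_s(1)-\beta_s(0))
+O_\prec(\varepsilon\varepsilon_*).
\end{equation}
Define $v_s$ by $(X^*(s+\ell x)-\vartheta(s))/\ell=x+\varepsilon v_s(x)$.
Since $X^*-X\prec T^b$, we have $v_s=c\beta_s+O_\prec(\varepsilon_*)\prec1$
on bounded sets, and
$$
-\int\Psi_i'v_s\,dx=\Delta_iV(s)+O_\prec(T^b\ell^{-H}).
$$
By (\ref{DD}),
$\Delta_iD(\vartheta(s))=-\varepsilon^{-1}\int\Psi_i(x+\varepsilon
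v_s(x))\,dx$. As $X^*$ is monotone, only $x$ in a fixed bounded set
contributes. Taylor's formula gives
$$
\frac1c\Delta_iD(\vartheta(s))=\Delta_iB(s)+\Delta_i\Gamma(s)
-\frac{c\varepsilon}2\int\Psi_i''\beta_s^2\,dx
+O_\prec(\varepsilon_*^2+T^b\ell^{-H}).
$$
Substitute $t=\vartheta(s)$ in $\Lambda(D/c)$, and use (\ref{jac}).
Restoring the limits $T$ and $2T$ costs $O_\prec(T^{H-1})$. We arrive at
$$
\Lambda(D/c)=\Lambda(B)+\Lambda'(\Gamma)
+\frac{c\varepsilon}T\int_T^{2T}A(s)\,ds+o_P(\varepsilon_*).
$$
The ergodic theorem and Lemma \ref{test} finish the proof.\done

Let $\varrho(x)=H(2H-1)|x|^{2H-2}$ and $f_i=\varrho*\Phi_i$. When $n=3$, we
write $j,l$ for the two indices other than $i$, and we put
$$
I_1=\sum_i\int\Psi_if_j'f_l'\,dx,\qquad I_2=\sum_i\int\Psi_i''f_jf_l\,dx .
$$

\begin{lem}\label{cubic}
Let $n=3$. Then $m_A=-I_2$. For each real $\nu$ the $\Phi_i$ can be chosen so
that $\nu I_1-I_2\ne0$. They can also be chosen so that $I_1\ne0$.
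\end{lem}
\pf Take $\ell=1$, $s=0$, and write $u_i=\Delta_iB(0)$, $\beta=\beta_0$. From
the covariance of fBm,
$$
\Exp\beta(x)u_j=f_j(x)-\int_0^1f_j,\qquad
\Exp\beta(x)^2=\int_0^1|x-y|^{2H}dy-\mbox{const}.
$$
Two integrations by parts give
$\frac12\int\Psi_i''\,\Exp\beta^2\,dx=\Exp u_i(B(1)-B(0))$. So, in Wick's
formula for $\Exp A(0)$, the terms containing $\Exp u_ju_l$ cancel. What
remains is
$$
m_A=-\sum_i\int\Psi_i''\Big(f_j-\int_0^1f_j\Big)\Big(f_l-\int_0^1f_l\Big)dx .
$$
The constants can be omitted, because $\int\Psi_i''=0$ and
$\int\Psi_i''f_l=\int\Phi_i'''(\varrho*\Phi_l)$ is antisymmetric in $i,l$.
Thus $m_A=-I_2$.

The Fourier transform of $\varrho$ is a positive multiple of $|z|^{1-2H}$.
Hence $\nu I_1-I_2$ is a nonzero multiple of the integral of
$\prod_i\hat\Phi_i(z_i)$, over the plane $z_1+z_2+z_3=0$, against the
tempered, locally integrable kernel
$$
\sum_i(\nu z_1z_2z_3-z_i^3)|z_jz_l|^{1-2H}.
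$$
Suppose that this trilinear form vanishes for all our $\Phi_i$. By linearity
and density it then vanishes for all complex Schwartz functions. So the
kernel is zero off the lines $z_i=0$, that is,
$$
\nu\sum_i|z_i|^{2H-1}=\frac{\sum_iz_i^3|z_i|^{2H-1}}{z_1z_2z_3}.
$$
Taking $z=(x,1,-1-x)$ and letting $x\downarrow0$, we find $\nu=H+1$. Taking
$z=(1,1,-2)$, we find $\nu(2+y)=4y-1$, where $y=2^{2H-1}$. But $y\le2H$ by
convexity, and so
$$
(H+1)(2+y)-(4y-1)=2H+3-(3-H)y\ge2H^2-4H+3>0 .
$$
This is a contradiction. The kernel of $I_1$ is
$z_1z_2z_3\sum_i|z_jz_l|^{1-2H}$, which does not vanish off those lines.\done

\begin{lem}\label{mean}
Let $\Gamma$ be as in Section {\rm\ref{sums}}. If $\alpha\le1/2$ and $n=3$,
then
$$
\Lambda'(\Gamma)=\varepsilon(c\nu I_1+o_P(1)),\qquad\nu=\mu J_2/J_1^2 .
$$
If $\alpha>1/2$, $n=2$ and $\Psi_1=\Psi_2=\Psi$, then
$$
\Lambda'(\Gamma)=\varepsilon_*\Big(\frac\zeta{\kappa^2}
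\iint\Psi(x)\Psi(y)|x-y|^{d-1}dx\,dy+o_P(1)\Big).
$$
\end{lem}
\pf We have $\varepsilon_*=\max(\varepsilon,\ell^{1/2-H})$, and
$\Lambda'(\Gamma_0)\prec\ell^{-H}$ is negligible.

{\it The linear part.} By (\ref{e}), Minkowski's inequality and dominated
convergence, the function
$$
y\mapsto\sum_k\Psi_i((k-s)/\ell)e(k-y)-\zeta\Psi_i((y-s)/\ell)
$$
has $L^2$ norm $o(\ell^{1/2})$, uniformly in $s$. So
$\Delta_i\Gamma_1(s)=(\zeta/\kappa)\Delta_iw(s)+o(\ell^{1/2-H})$ in $L^2$. By
scaling and the ergodic theorem, $\ell^{H-1/2}\Lambda'(\Gamma_1)$ converges
in probability to $(\zeta/\kappa)\sum_i\Exp(\Pi_i\Delta_iw)$, computed with
$\ell=1$. For $n=3$ this is an odd Gaussian moment, hence zero. For $n=2$ it
is the constant in the lemma, since
$$
\Exp(\Delta_1B\,\Delta_1w)=\kappa^{-1}\iint\Psi(x)\Psi(y)(x-y)_+^{d-1}dx\,dy .
$$

{\it The nonlinear part.} Fix $i$, and consider
\begin{equation}\label{Xi}
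\Xi(s)=\Pi_i(s)\Delta_i\Gamma_2(s)=\frac{\ell^{-H}}{c\mu}
\sum_k\Psi_i((k-s)/\ell)\,\Pi_i(s)R(\tilde\eta_k).
\end{equation}
By (\ref{varR}) and H\"older's inequality,
$\|\Xi(s)\|_{3/2}\le C\varepsilon_*\log\ell$. Let $\cG_s$ be generated by the
increments of $w$ up to time $s$, and put $\ell'=(\ell T)^{1/2}$. For large
$T$, $\Xi(s)$ is $\cG_{s+\ell'}$-measurable. Thus the variables
$\Xi(s)-\Exp(\Xi(s)|\cG_{s-\ell'})$ are martingale differences along every
progression with step $2\ell'$. By Burkholder's square function inequality,
their average over $[T,2T]$ has $L^{3/2}$ norm at most
$$
C(\ell'/T)^{1/3}\varepsilon_*\log\ell=o(\varepsilon_*).
$$

It remains to evaluate the conditional expectation given
$\cG=\cG_{s-\ell'}$. The estimates that follow are uniform in $s$ and in
bounded $x=(k-s)/\ell$. Write $u_j=\Delta_jB(s)$, $u_j^-=\Exp(u_j|\cG)$,
$\eta^-=\Exp(\tilde\eta_k|\cG)$, and
$\gamma_j=\Cov(u_j,\tilde\eta_k|\cG)$. Then
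$$
\rho:=\|\eta^-\|_2=O((\ell')^{-\alpha/2})=o(\varepsilon).
$$
The representations in terms of $w$ give
$$
\Exp u_j\eta_k=\frac\varepsilon\kappa\int_0^\infty\ell^{1-d}\psi_{[\ell z]}
\int\Psi_j(x')(x'-x+z)_+^{d-1}dx'\,dz .
$$
Here $\ell^{1-d}\psi_{[\ell z]}$ tends to $z^{d-1}$ and is bounded by
$Cz^{d-1}$, while the inner integral is $O((1+z)^{d-2})$. Dominated
convergence and the definition of $\kappa$ yield
$\Exp u_j\eta_k=\kappa\varepsilon(f_j'(x)+o(1))$. Since
$|\Exp u_j^-\eta^-|\le C\rho$,
\begin{equation}\label{gam}
\gamma_j=(\kappa/\sigma)\,\varepsilon\,(f_j'(x)+o(1)).
\end{equation}
For $r=0,1,2$ put
$$
R_r=\sum_{q\ge2}\frac{J_q}{(q-r)!}\rho^{q-r}\He_{q-r}(\eta^-/\rho).
$$
In $L^2$ we have $R_0=O(\rho^2)$, $R_1=O(\rho)$ and $R_2=J_2+O(\rho)$.
Gaussian integration by parts, first for polynomial $R$ and then by
continuity, gives
\begin{align*}
\Exp(u_jR(\tilde\eta_k)|\cG)&=u_j^-R_0+\gamma_jR_1,\\
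\Exp(u_ju_lR(\tilde\eta_k)|\cG)&=\Exp(u_ju_l|\cG)R_0
+(u_j^-\gamma_l+u_l^-\gamma_j)R_1+\gamma_j\gamma_lR_2 .
\end{align*}
In $L^1$, the first expression is $o(\varepsilon^2)$, and the second is
$J_2\gamma_j\gamma_l+o(\varepsilon^2)$. Insert this and (\ref{gam}) in the
Riemann sum (\ref{Xi}), and recall that $\ell^{1-H}=1/\varepsilon$ and
$\kappa/\sigma=c\mu/J_1$. We find that, up to $o(\varepsilon)$ in $L^1$,
$\Exp(\Xi(s)|\cG)$ equals $0$ for $n=2$, and equals
$\varepsilon c\nu\int\Psi_if_j'f_l'\,dx$ for $n=3$. Summing over $i$
completes the proof.\done

\noindent{\bf Proof of Theorem \ref{T1}(b).}
Here $\varepsilon_*=\varepsilon$, and $\Lambda'(\Gamma)\prec T^b\ell^{-H}$ is
negligible. Take $n=3$. By Lemmas \ref{expand} and \ref{cubic}, the process
$D/c$ satisfies (\ref{shift}) with $m=-cI_2$, which is nonzero for suitable
$\Phi_i$. Lemma \ref{test} applies.\done

\noindent{\bf Proof of Theorem \ref{T4}.}
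Let $\alpha\le1/2$, so that $\varepsilon_*=\varepsilon$, and take $n=3$. By
Lemmas \ref{expand}--\ref{mean}, the expansion in (\ref{shift}) holds for
$D/c$ with $m=c(\nu I_1-I_2)$, and for $V/c$ with $m=c\nu I_1$. The first
constant can always be made nonzero, and the second can if $J_2\ne0$.

Let $\alpha>1/2$, so that $\varepsilon=o(\varepsilon_*)$, and take $n=2$,
$\Psi\not\equiv0$. For both processes,
$$
m=\zeta\kappa^{-2}\iint\Psi(x)\Psi(y)|x-y|^{d-1}dx\,dy .
$$
The double integral is positive, because $|x|^{d-1}$ has a positive Fourier
transform. Lemma \ref{test} now proves (a) and (b).

For (c), note that $\alpha\le2-2^{1/3}$ is equivalent to $\theta\le H^2$.
Suppose first that this holds, and let $h=T^{H-\delta}$ with $\delta$ small.
Since $1/p<H^2$, (\ref{Q}) gives $Z(T)-Z(T-h)\prec T^{H+H^2-\delta}$. For any
fBm $B'$, the difference $B'(T)^2-B'(T-h)^2$ is a product of two centered
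normal variables, with standard deviations $h^H$ and $(2+o(1))T^H$. Its
absolute value is therefore $T^{H+H^2-H\delta+o_P(1)}$. As $H<1$, the error
at $T$ or at $T-h$ exceeds $T^{H+H^2-\delta}$ with probability tending to
one, whatever the coupling.

Finally, let $\theta>H^2$, so that $\alpha>1/2$, and let $\zeta\ne0$. By
(\ref{ZV}), it suffices to show, for small $\delta>0$, that the event
\begin{equation}\label{sq}
\sup_{0\le t\le T}|V(t)^2-c^2B'(t)^2|\le T^{H+\theta-\delta}
\end{equation}
has probability tending to zero, uniformly over couplings. Fix
$0<\lambda<1$, and put $T_0=[(1-\lambda)T]$. Let $\Omega_T$ be the event that
$V$ has constant sign and $|V|\ge\lambda T^H$ on $[T_0,T]$. As
$V=cB+o_{\AS}(T^H)$, we have
$$
\lim_{\lambda\downarrow0}\liminf_{T\to\infty}P(\Omega_T)=1 .
$$
Suppose that $\Omega_T$ and (\ref{sq}) both occur, with $T$ large. Then $B'$
has no zero in $[T_0,T]$, because $\theta<H$. For one choice of sign we thus
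have $|V\mp cB'|\le\lambda^{-1}T^{\theta-\delta}$ throughout that interval.
But $V(T_0+\cdot)-V(T_0)$ has the law of $V$, and both processes
$\pm(B'(T_0+\cdot)-B'(T_0))$ are fBm's. By part (b), this has probability
tending to zero, uniformly over couplings. Letting $\lambda\downarrow0$
proves (c).\done

\end{document}
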